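# Failure of global $W^{1,2}$ stress regularity for scalar convex Neumann problems in dimensions $d\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract** For smooth data and a convex energy density with quadratic growth and Lipschitz continuous derivative, the stress field of a minimizer belongs to $W^{1,2}_{\rm loc}$. Knees proved global differentiability of every order below $1/2$ and asked whether the interior result holds up to a smooth boundary. We show that it does not, even for scalar problems. For every $d\ge4$ and every smooth bounded domain with a flat boundary piece, we construct a strictly convex density of this class and $C^\infty$ data such that the stress is not in $W^{1,2}$. The loss occurs at a point of the flat piece, near which the homogeneous Neumann condition is imposed. The density is smooth with positive definite Hessian except at one point, and it equals the Dirichlet energy outside an arbitrarily small ball. For $d=2$ we prove that no such loss occurs at a flat traction-free boundary. The case $d=3$ remains open.

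**Keywords** Global stress regularity · Convex variational problem · Neumann condition · Boundary layer · Ornstein's non-inequality

**Mathematics Subject Classification** 35J70 · 35B65 · 49N60

## 1 Introduction

We study how far the global regularity theory for stress fields of convex variational problems can be improved when the boundary and the data are smooth. Let $\Omega\subset\mathbb R^d$ be a bounded domain with Dirichlet boundary $\Gamma_D$ and Neumann boundary $\Gamma_N$. We consider the scalar problem

$$\text{minimize}\quad I(v)=\int_\Omega W(\nabla v)-\int_\Omega fv-\int_{\Gamma_N}hv\quad\text{among } v\in W^{1,2}(\Omega)\text{ with } v=g \text{ on }\Gamma_D. \tag{1.1}$$

The stress field of a minimizer $u$ is $\sigma=\mathrm DW(\nabla u)$. The density $W$ has quadratic growth and satisfies the convexity inequality

$$W(\xi)-W(\eta)-\mathrm DW(\eta)\cdot(\xi-\eta)\ge c\,|\mathrm DW(\xi)-\mathrm DW(\eta)|^2. \tag{1.2}$$

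Carstensen and Müller [2] proved that $\sigma\in W^{1,2}_{\rm loc}(\Omega)$ if $f\in W^{1,2}(\Omega)$. They also obtained a global result on smooth domains for densities depending only on $|\nabla u|$. Knees [8] treated general densities. Adapting difference quotient techniques of Savaré [13] and of Ebmeyer and Frehse, she proved that $\sigma\in W^{1/2-\delta,2}(\Omega)$ for all $\delta>0$ on a large class of Lipschitz domains. After Theorem 2.2 of [8] she asked whether the local result of [2] extends to domains with smooth boundary for arbitrary densities satisfying the convexity inequality.

Positive answers are known under additional structure. Cianchi and Maz'ya [3] obtained global $W^{1,2}$ estimates of the stress for isotropic operators. Antonini, Cianchi, Ciraolo, Farina and Maz'ya [1] did so for functions of a smooth uniformly convex norm. Both papers cover Neumann conditions. In these works, as in the local theory of Guarnotta and Mosconi [7], the ratio of the extreme eigenvalues of $\mathrm D^2W$ is bounded, which (1.2) does not imply. In the negative direction, Seregin [15] showed that the interior method for Hencky plasticity breaks down at a nonconvex boundary. His example concerns the method rather than the regularity itself. We know of no earlier scalar counterexample to the question in [8].

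Our main result, Theorem 2.1, is such a counterexample for every $d\ge4$. The domain is smooth and may be convex, the data are $C^\infty$, the density is strictly convex and the minimizer is of class $C^1(\overline\Omega)$. Nevertheless

$$\sigma\notin W^{1,2}(\Omega).$$

The singular point lies on a flat part of $\Gamma_N$ where $h=0$. Proposition 2.2 shows that this cannot happen for $d=2$. We do not decide the case $d=3$, nor which fractional orders between $1/2$ and $1$ survive.

The construction has two stages. Write the boundary locally as $\{y=0\}$, with tangential variable $x$.

In the first stage the density stays close to the Dirichlet energy. By many small oscillatory perturbations we make $\mathrm D_x^2u$ large in $L^1$ on the boundary, while keeping $\partial_yu>0$ in the domain. This rests on the failure of $L^1$ estimates discovered by Ornstein [12], in the form of the staircase laminates of Conti, Faraco and Maggi [4]. Here each splitting of the laminate has to be realized by exact solutions of autonomous equations.

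In the second stage we flatten $W$ in the normal direction, on a set of gradients that $u$ does not visit, and add a small ripple. A boundary layer appears, which turns the large $L^1$ norm into a large value of $\int|\partial_y\sigma|^2$.

Adapting the density to a desired singular behavior is a familiar strategy for interior counterexamples, see, e.g., Mooney [10].

Section 2 contains the statements and the proof for $d=2$. The two stages are carried out in Sects. 3 and 4. In Sect. 5 we localize them, using a theorem of Savin [14], and superpose infinitely many copies. The appendix treats an auxiliary cell problem.

## 2 Regularity at a flat Neumann boundary

### 2.1 Notation and assumptions

Points are written as $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and gradients as $\xi=(\xi',w)$. In general a prime marks the first $d-1$ components, and $\nabla'=\nabla_x$. The balls of radius $R$ around the origin in $\mathbb R^d$ and $\mathbb R^{d-1}$ are $B_R$ and $B_R'$. A superscript $+$ denotes intersection with $\{y>0\}$, and $\mathfrak n$ is the exterior normal. Hessians of densities and matrices $H$ are measured in the operator norm. We put $W_0(\xi)=\frac12|\xi|^2$.

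The hypotheses of [8], in the scalar case with exponents $p=r=2$ and $s=0$, are:

**H1** $W\in C^1(\mathbb R^d)$.

**H2** $c_0|\xi|^2-c_1\le W(\xi)\le c_2(1+|\xi|^2)$ and $|\mathrm DW(\xi)|\le c_3(1+|\xi|)$, with $c_i>0$.

**H3** Inequality (1.2) holds for some $c>0$.

Condition **H3** holds if and only if $W$ is convex and $\mathrm DW$ is Lipschitz continuous. If $L$ is the Lipschitz constant, one can take $c=1/(2L)$ [11, Thm. 2.1.5].

We use the classical regularity theory for smooth densities with bounded and uniformly positive definite Hessian [6,9]. For smooth data, minimizers are smooth in the interior, up to a smooth Dirichlet boundary and up to a flat Neumann boundary, and the local De Giorgi–Schauder estimates hold.

### 2.2 The main result

For $d\ge4$ we define the harmonic polynomial

$$u_0(x,y)=-\tfrac12(x_1^2+x_2^2)-x_3(x_1+x_2)-\tfrac12\sum_{i=4}^{d-1}x_i^2+\tfrac{d-2}{2}\,y^2 .$$

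**Theorem 2.1** *Let $d\ge4$ and let $\Omega\subset\mathbb R^d$ be a bounded $C^\infty$ domain with $\Omega\cap B_R=B_R^+$ for some $R>0$. Assume $0\notin\overline{\Gamma_D}$, where $\Gamma_D$ may be empty. Let $g=u_0$ and $h=\nabla u_0\cdot\mathfrak n$, so that $h=0$ on $\partial\Omega\cap B_R$. For every $\delta>0$ there are $W:\mathbb R^d\to\mathbb R$ and $f\in C_c^\infty(B_\delta)$ with the following properties.*

1. *$W\in C^{1,1}(\mathbb R^d)\cap C^\infty(\mathbb R^d\setminus\{0\})$, $0<\mathrm D^2W\le3\,\mathrm{Id}$ on $\mathbb R^d\setminus\{0\}$, and $W=W_0$ outside $B_\delta$. In particular, $W$ is strictly convex and satisfies* **H1**–**H3**.
2. *Problem (1.1) has a minimizer $u\in C^1(\overline\Omega)\cap C^\infty(\overline\Omega\setminus\{0\})$. It is unique, up to a constant if $\Gamma_D=\emptyset$.*
3. *Its stress satisfies $\int_{B_r^+}|\partial_y\sigma|^2=\infty$ for every $r\in(0,R)$.*

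### 2.3 The two dimensional case

**Proposition 2.2** *Let $d=2$, let $W$ satisfy* **H1**–**H3** *and let $f\in W^{1,2}(\Omega)$. Assume that $\Omega\cap B_R=B_R^+$, that $\partial\Omega\cap B_R\subset\Gamma_N$, and that $h=0$ there. Then the stress of a minimizer belongs to $W^{1,2}(B_r^+)$ for all $r<R$.*

*Proof* Let $W_j$ be the mollification of $W$ at scale $1/j$, plus $|\xi|^2/j$. Choose smooth $f_j\to f$ in $W^{1,2}(B_R^+)$. Let $u_j$ minimize the corresponding functional on $B_R^+$, with $u_j=u$ on the semicircle.

The sequence $(u_j)$ is bounded in $W^{1,2}$ and is minimizing for the original functional on $B_R^+$. Hence **H3** and the Euler–Lagrange equation for $u$ give $\mathrm DW_j(\nabla u_j)\to\sigma$ in $L^2$. It therefore suffices to prove an estimate which is uniform in $j$, and we omit this index.

We have $|\partial_k\sigma|^2\le C\,\partial_k\sigma\cdot\nabla\partial_ku$. Convexity and **H2** give $|\xi|\le C(1+|\mathrm DW(\xi)|)$. On $\{y=0\}$ we have $\partial_x\sigma_2=0$ and $-\partial_y\sigma_2=f+\partial_x\sigma_1$. For a cut-off function $\eta\in C_c^\infty(B_R)$ with $0\le\eta\le1$, integration by parts yields

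$$\sum_k\int\eta^2\partial_k\sigma\cdot\nabla\partial_ku=\sum_k\int\partial_ku\,(\eta^2\partial_kf-2\eta\nabla\eta\cdot\partial_k\sigma)+\int_{\{y=0\}}\eta^2u_y\,(f+\partial_x\sigma_1). \tag{2.1}$$

On the boundary $u_y=b(\sigma_1)$, where $b(t)$ is the second component of $(\mathrm DW)^{-1}(t,0)$. Moreover $|b(t)|\le C(1+|t|)$. Thus $u_y\partial_x\sigma_1$ is the $x$-derivative of a function bounded by $C(1+|\sigma|^2)$. After integrating by parts in $x$, the last term of (2.1) is at most

$$C\int_{\{y=0\}}\eta\,(1+|\sigma|^2+f^2)\le C+C\int\eta\,|\sigma||\nabla\sigma| .$$

Young's inequality now bounds $\int\eta^2|\nabla\sigma|^2$. $\square$

For $d>2$ the critical term in (2.1) becomes $\int \eta^2 b(\sigma')\operatorname{div}_x\sigma'$, whose integrand is no longer built from an exact derivative. The counterexample exploits this.

## 3 Minimizers with large Hessians on the boundary

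From now on $d\ge4$.

### 3.1 Regular pairs

For $p,q\in\mathbb R$ we define the symmetric $(d-1)\times(d-1)$ matrix

$$H(p,q)=-\left[\begin{pmatrix}p&0&1\\0&q&1\\1&1&0\end{pmatrix}\oplus\mathrm{Id}_{d-4}\right].$$

It is invertible for $p+q>0$, and then

$$-\operatorname{tr}H(p,q)=p+q+d-4,\qquad e_i\cdot H(p,q)^{-1}e_i=-\frac1{p+q}\quad(i=1,2). \tag{3.1}$$

With $H_0=H(1,1)$, the Hessian of $u_0$ is the invertible matrix $M=H_0\oplus(d-2)$. We set

$$\mathcal E_R=M^{-1}B_R,\qquad\mathcal E=\mathcal E_6,\qquad\Gamma=H_0^{-1}B_6',\qquad\omega=H_0^{-1}B'_{1/2}.$$

By the Calderón–Zygmund theorem there is a constant $C_{\mathcal E}$ such that $\|\nabla\phi\|_{L^{2d}}\le C_{\mathcal E}\|F\|_{L^{2d}}$ whenever $\phi\in W_0^{1,2d}(\mathcal E)$ and $\Delta\phi=\operatorname{div}F$. Fix $\delta_0\in(0,\frac14]$ with $\delta_0C_{\mathcal E}\le\frac12$.

For a function $u$ on $\mathcal E$ we write

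$$\Phi_u(x)=\nabla'u(x,0),\qquad H_u(x)=\mathrm D^2_xu(x,0).$$

**Definition 3.1** A pair $(W,u)$ is *regular* if the following hold.

**R1** $W-W_0\in C_c^\infty(B_1\setminus\{w=0\})$ is even in $w$, and $|\mathrm D^2W-\mathrm{Id}|\le\delta_0$.

**R2** $u\in C^\infty(\overline{\mathcal E})$ is even in $y$ and solves $\operatorname{div}\mathrm DW(\nabla u)=0$ with $u=u_0$ on $\partial\mathcal E$. Moreover $\max|\nabla u-\nabla u_0|<\frac14$.

**R3** There is $c>0$ with $u_y\ge cy$ in $\mathcal E^+$, and $H_u$ is invertible on $\overline\Gamma$.

The pair $(W_0,u_0)$ is regular. For any regular pair, $u$ is harmonic near $\{y=0\}$. Therefore $\tau(x):=-\operatorname{tr}H_u(x)\ge c$ and

$$\nabla'u=\Phi_u(x)+O(y^2),\qquad u_y=\tau(x)y+O(|y|^3). \tag{3.2}$$

By **R2**, the degree of $\Phi_u$ at each point of $B_5'$ is $\pm1$. Its Jacobian has constant sign, so each such point has exactly one preimage. Hence $\Phi_u$ has a smooth inverse $\Psi:B_5'\to\Gamma$. Note also that $\Phi_u(\omega)\subset B'_{3/4}$.

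### 3.2 Adding one oscillation

For a unit vector $e\in\mathbb R^{d-1}$ let $\mathcal O_e$ be the open set of invertible symmetric matrices $H$ with

$$\tau:=-\operatorname{tr}H>0,\qquad\kappa:=e\cdot H^{-1}e<0 .$$

Fix an even smooth function $\chi\ge0$, $\chi\not\equiv0$, supported in $[-2,-1]\cup[1,2]$. Put $Q(\theta_1,\theta_2)=\cos\theta_1\,\chi(\theta_2)$, with partial derivatives $Q_1,Q_2$.

On $\mathbb T\times\mathbb R$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, we consider the cell problem

$$\partial_\theta(v_\theta+a\kappa Q_1)+\partial_t(v_t+aQ_2)=0,\qquad Q_i=Q_i(\theta+\kappa v_\theta,\ \tau t+v_t). \tag{3.3}$$

Let $X$ be the space of functions $v(\theta,t)$ which are even in $t$ and for which $\cosh(t)\,v$ has finite $C^{3,1/2}$ norm. The next lemma is proved in the appendix.

**Lemma 3.2** *Let $\mathcal K\subset\mathcal O_e$ be compact. There are $a_0,c_0,C_0>0$ and solutions $v(a,H)\in X$ of (3.3), depending smoothly on $(a,H)$ near $[0,a_0]\times\mathcal K$, with the following properties on $[0,a_0]\times\mathcal K$. All derivatives of $v$ in $(\theta,t)$ of order at most three are bounded by $C_0ae^{-|t|}$. The function $s(a,H;\theta)=v_{\theta\theta}(\theta,0)$ has mean zero, and the mean of $s^2$ is at least $c_0a^2$.*

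**Lemma 3.3** *After decreasing $a_0$, in dependence only on $d$, $e$ and $\mathcal K$, the following holds. Let $(W,u)$ be regular. Let $a\in C_c^\infty(\omega)$ satisfy $0\le a\le a_0$ and $H_u\in\mathcal K$ on $\operatorname{supp}a$. Then for large $n$ there are regular pairs $(W_n,u_n)$ such that $u_n\to u$ in $C^1(\overline{\mathcal E})$ and, uniformly on $\overline\Gamma$,*

$$H_{u_n}(x)=H_u(x)+s\big(a(x),H_u(x);\,n\,e\cdot x\big)\,e\otimes e+o(1). \tag{3.4}$$

*Here $s=0$ outside $\operatorname{supp}a$.*

*Proof* **The density.** Put $W_n=W+P_n$ with

$$P_n(\xi)=n^{-2}a(\Psi(\xi'))\,Q\big(n\,e\cdot\Psi(\xi'),\,nw\big),$$

extended by zero. We have $|\mathrm D^2P_n|\le C(\mathcal K)a_0+O(1/n)$. For large $n$ the supports of $P_n$ and $W-W_0$ are disjoint. Hence **R1** holds if $a_0$ is small. Let $u_n$ be the solution for $W_n$ with boundary values $u_0$. It is smooth, and it is even by uniqueness.

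**An approximate solution.** Write $v(x,\theta,t)$ for the cell solution with parameters $(a(x),H_u(x))$. With $\theta=ne\cdot x$ and $t=ny$, define

$$\tilde u_n=u+n^{-2}\vartheta(y)\,v(x,\theta,t).$$

Here $\vartheta$ is an even cut-off function equal to $1$ near $0$. Its support is so small that $\omega\times\operatorname{supp}\vartheta\Subset\mathcal E$, and that on this set $u_y/y\ge\tau/2$ and $\nabla u$ stays away from $\operatorname{supp}(W-W_0)$.

Since $v$ is even, $|v_t|\le C_0a_0|t|$. If $C_0a_0\le\frac14\min_{\mathcal K}\tau$, it follows that

$$\partial_y\tilde u_n\ge\tfrac12u_y-o(1)\,y\quad\text{in }\mathcal E^+. \tag{3.5}$$

In particular, $\mathrm DP_n(\nabla\tilde u_n)$ vanishes unless $|t|$ is bounded by a constant independent of $n$. For such $t$, (3.2) gives

$$n\,e\cdot\Psi(\nabla'\tilde u_n)=\theta+\kappa v_\theta+O(1/n),\qquad n\,\partial_y\tilde u_n=\tau t+v_t+O(1/n)$$

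near $\operatorname{supp}a$. Consequently, uniformly in $\mathcal E$,

$$\mathrm DW_n(\nabla\tilde u_n)=\mathrm DW(\nabla u)+n^{-1}\Sigma(x,\theta,t)+O(n^{-2}),$$

$$\Sigma=\big(v_\theta e+aQ_1H_u^{-1}e,\ v_t+aQ_2\big).$$

The field $\Sigma$ and its $x$-derivatives decay exponentially in $t$. By (3.3), the fast derivatives cancel in the divergence:

$$\operatorname{div}\big[n^{-1}\Sigma(x,ne\cdot x,ny)\big]=\partial_y\Big[n^{-2}\int_0^{ny}(\operatorname{div}_x\Sigma')(x,\theta,t)\,dt\Big].$$

On the right, $\operatorname{div}_x$ acts on the first argument only. Thus $\operatorname{div}\mathrm DW_n(\nabla\tilde u_n)=\operatorname{div}R_n$ with $\|R_n\|_{L^\infty}=O(n^{-2})$.

**The error.** The function $\phi=u_n-\tilde u_n$ vanishes on $\partial\mathcal E$. It solves $-\Delta\phi=\operatorname{div}(\Theta\nabla\phi+R_n)$ for a matrix field $\Theta$ with $|\Theta|\le\delta_0$. By the choice of $\delta_0$,

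$$\|\nabla\phi\|_{L^{2d}}=O(n^{-2}).$$

Fix $z_0\in\overline{\mathcal E}$. Subtract the tangent plane of $u$ at $z_0$ from $u_n$ and $\tilde u_n$, and rescale by $U(\zeta)=n^2U_{\rm old}(z_0+\zeta/n)$. This gives functions $U_n$ and $\tilde U_n$. On the part of the unit ball lying in the rescaled domain, $\nabla\tilde U_n$ is bounded in $C^2$ and

$$\|\nabla(U_n-\tilde U_n)\|_{L^{2d}}=O(n\cdot n^{-2}\cdot n^{1/2})=O(n^{-1/2}).$$

The function $U_n$ solves the equation for the density $\eta\mapsto n^2W_n(\nabla u(z_0)+\eta/n)$. This density is uniformly convex, and each of its derivatives of order at least two is bounded independently of $n$ and $z_0$. The rescaled boundary and boundary values are uniformly smooth. The interior and boundary De Giorgi–Schauder estimates therefore bound $\nabla U_n$ in $C^2$ on the ball of radius $\frac12$. By interpolation,

$$u_n-\tilde u_n\to0\quad\text{in } C^2(\overline{\mathcal E}).$$

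This proves the $C^1$ convergence, **R2** and (3.4). Since $\partial_y\phi$ is odd, $|\partial_y\phi|\le o(1)|y|$, and (3.5) gives the first part of **R3**. The second part follows from (3.4) if $2C_0a_0\le\min_{\mathcal K}|H^{-1}|^{-1}$. $\square$

### 3.3 A staircase laminate

Let $\nu_u$ be the distribution of $H_u$ with respect to normalized Lebesgue measure on $\omega$. Let $\mathcal M$ be the set of probability measures which are weak limits of measures $\nu_{u_j}$, where $(W_j,u_j)$ are regular pairs with $u_j\to u_0$ in $C^1(\overline{\mathcal E})$. The set $\mathcal M$ contains $\delta_{H_0}$, and it is weakly closed by a diagonal argument.

**Lemma 3.4** *Let $\nu\in\mathcal M$ have finite support. Let $[H_-,H_+]\subset\mathcal O_e$ be a segment parallel to $e\otimes e$ whose relative interior contains exactly one atom $H$ of $\nu$. Move the mass at $H$ to $H_-$ and $H_+$ so that the barycenter is preserved. Then the resulting measure belongs to $\mathcal M$.*

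*Proof* Let $\mathcal K\subset\mathcal O_e$ be a compact neighborhood of the segment. Choose a smooth $\alpha\ge0$ supported in $\mathcal K$. We take it positive on the open segment, and zero at $H_\pm$ and at the other atoms. After multiplication by a small constant, $\alpha\le a_0$ and $C_0\operatorname{Lip}\alpha\le1$.

Consider the Markov transition

$$N\mapsto N+s(\alpha(N),N;\theta)\,e\otimes e,\qquad\theta\text{ uniformly distributed in }\mathbb T,$$

and denote its action on measures by $T$. The transition is continuous in $N$, so $T$ is weakly continuous.

Given a regular pair, apply Lemma 3.3 with $a=\zeta\,\alpha(H_u)$, where $\zeta\in C_c^\infty(\omega)$ and $0\le\zeta\le1$. By (3.4) and periodic averaging, $\nu_{u_n}$ converges weakly. The limit differs from $T\nu_u$ in total variation by at most $2|\omega\cap\{\zeta\ne1\}|/|\omega|$. This can be made arbitrarily small. Hence $T\mathcal M\subset\mathcal M$, and $T^k\nu\in\mathcal M$ for all $k$.

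The other atoms do not move. The chain $(N_k)$ starting at $H$ is a martingale. It stays on the segment because $|s|\le C_0\alpha(N)\le|N-H_\pm|$. Hence it converges almost surely, and

$$c_0\sum_k\mathbb E\,\alpha(N_k)^2\le\sum_k\mathbb E|N_{k+1}-N_k|^2<\infty.$$

Its limit is therefore a zero of $\alpha$, that is, $H_-$ or $H_+$, and has mean $H$. So $T^k\nu$ converges to the required measure. $\square$

**Proposition 3.5** *For every integer $J\ge3$ there is a regular pair with $\|u-u_0\|_{C^1}\le1/J$ such that the disjoint open sets*

$$G_j=\Big\{x\in\omega:\ |H_u(x)-H(j+1,-j)|<\tfrac1{2d}\Big\}$$

*satisfy*

$$|G_j|\ge\frac{|\omega|}{7j^2}\qquad\text{for } J\le j\le J^2. \tag{3.6}$$

*Proof* Start from $\delta_{H(1,1)}$. For $j=1,\dots,J^2$ perform two splittings in the parameters $(p,q)$:

$$(j,j)\to(1-j,j),\ (j+1,j);\qquad\qquad(j+1,j)\to(j+1,-j),\ (j+1,j+1).$$

By (3.1) the segments lie in $\mathcal O_{e_1}$ and $\mathcal O_{e_2}$, respectively. Their interiors lie in $\{p+q>1\}$, whereas the atoms left behind lie on $\{p+q=1\}$. Thus Lemma 3.4 applies.

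By induction, the mass arriving at $(j,j)$ is $1/(2j-1)$ and that arriving at $(j+1,j)$ is $1/(2j)$. The mass left at $(j+1,-j)$ is

$$\frac1{2j(2j+1)}\ge\frac1{6j^2}.$$

The claim follows from the definition of $\mathcal M$ and the lower semicontinuity of the measure of open sets under weak convergence. $\square$

## 4 A degenerate boundary layer

**Proposition 4.1** *There are $J_0$ and $c_*>0$, depending only on $d$, with the following property. Let $J\ge J_0$ and let $(W,u)$ be a regular pair satisfying (3.6). For all small $\varepsilon>0$ there is $W_\varepsilon\in C^\infty(\mathbb R^d)$ with*

$$W_\varepsilon=W_0\ \text{ outside } B_2,\qquad\tfrac\varepsilon2\,\mathrm{Id}\le\mathrm D^2W_\varepsilon\le3\,\mathrm{Id},$$

*such that the following holds. Let $u_\varepsilon$ minimize $\int_{\mathcal E^+}W_\varepsilon(\nabla v)$ subject to $v=u_0$ on the curved part of $\partial\mathcal E^+$, and let $\sigma_\varepsilon$ be its stress. Then $u_\varepsilon\to u$ in $W^{1,2}(\mathcal E^+)$ and*

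$$\liminf_{\varepsilon\to0}\int_{\mathcal E_1^+}|\partial_y\sigma_\varepsilon|^2\ge c_*\log J.$$

The proof occupies this section. The constants $C,c_1,c_2$ depend only on $d$. The constants in $O(\cdot)$ may depend on $J$ and on the pair, but not on $\varepsilon$. We write $\Phi=\Phi_u$ and $H=H_u$.

Since $u_y\ge0$ in $\mathcal E^+$, we may replace $W$ by $W_0$ on $\{w<0\}$. Fix a smooth nonincreasing function $\rho$ with $\rho=1$ on $(-\infty,\frac12]$ and $\rho=0$ on $[1,\infty)$. A small number $\gamma=\gamma(d)\le1/26$ will be fixed in Sect. 4.2.

### 4.1 The phase

On $G_j$ we have $\tau\le d$ and $|H|\le2j$. Moreover $H$ has an eigenvalue $\ge j/2$ and an eigenvalue $\le-j/2$. In the span of the two eigenvectors there is a unit vector $k_0$ with $k_0\cdot Hk_0=0$ and $|Hk_0|\ge j/2$.

Consider the eikonal equation

$$\nabla\varphi(\xi')\cdot H(\Psi(\xi'))\,\nabla\varphi(\xi')=0.$$

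Since $Hk_0\ne0$, the method of characteristics [5, Sect. 3.2] gives a smooth solution near any point of $\Phi(G_j)$, with gradient $k_0$ at that point. On sufficiently small balls, $|\nabla\varphi|\le2$ and $j/4\le|H\nabla\varphi|\le4j$.

By Vitali's theorem we can select finitely many disjoint closed balls of this kind in the sets $\Phi(G_j)$, $J\le j\le J^2$, whose preimages cover more than half of each $G_j$. Let $\varphi$ be the resulting function on their union. Let $U\subset\omega$ be the preimage of the union of the open balls.

On $U$ we put $\psi=\varphi\circ\Phi$, $k=\nabla\varphi\circ\Phi$ and $\lambda=|\nabla\psi|$. Then $\nabla\psi=Hk$, so

$$k\cdot\nabla\psi=0,\qquad J/4\le\lambda\le4J^2. \tag{4.1}$$

Choose $a\in C_c^\infty(\Phi(U))$ with $0\le a\le\gamma/4$, and with $a\circ\Phi=\gamma/4$ on at least half of each $G_j$. By (3.6),

$$\int_U(a\circ\Phi)^2\lambda\,dx\ge\frac{\gamma^2}{16}\sum_{j=J}^{J^2}\frac j4\cdot\frac{|\omega|}{14j^2}\ge c_1\log J. \tag{4.2}$$

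### 4.2 The energy density

Let $g\in C^{1,1}(\mathbb R)$ vanish outside $[-12\gamma,0]$, with

$$g''=-1\ \text{ on }(-12\gamma,-9\gamma)\cup(-3\gamma,0),\qquad g''=1\ \text{ on }(-9\gamma,-3\gamma).$$

Let $g_\varepsilon$ be a one-sided mollification at scale $\varepsilon^2$ which vanishes on $[0,\infty)$. Then $|g_\varepsilon''|\le1$, $|g_\varepsilon'|\le3\gamma$, $|g_\varepsilon|\le9\gamma^2$, and

$$g_\varepsilon'(r)=\max\{-r,0\}+O(\varepsilon^2)\qquad\text{for } r\ge-3\gamma. \tag{4.3}$$

Further let

$$\chi_\varepsilon(w)=-\rho(-2w)\int_w^\infty\rho(r/\sqrt\varepsilon)\,dr.$$

This function is supported in $[-\frac12,\sqrt\varepsilon]$, and

$$\chi_\varepsilon'(w)=\rho(w/\sqrt\varepsilon),\qquad\chi_\varepsilon(w)=\min\{w,0\}+O(\sqrt\varepsilon)\qquad\text{for } w\ge-\tfrac14. \tag{4.4}$$

Fix $\beta\in C_c^\infty(B'_{3/2})$ with $0\le\beta\le1$ and $\beta=1$ on $B'_{5/4}$. Fix $A\in C_c^\infty(B_1')$ with $0\le A\le\gamma$ and $A=\gamma$ on $B'_{3/4}$. We define

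$$W_\varepsilon(\xi)=W(\xi)+(1-\varepsilon)\,\beta(\xi')\,g_\varepsilon\big(w-\varepsilon A(\xi')\big)+\varepsilon\,a(\xi')\cos\Big(\frac{\varphi(\xi')}{\sqrt\varepsilon}\Big)\chi_\varepsilon(w). \tag{4.5}$$

Then $W_\varepsilon=W_0$ outside $B_2$, and $W_\varepsilon=W$ for $w\ge\sqrt\varepsilon$. To estimate the Hessian, put

$$\mu=1+(1-\varepsilon)\beta\,g_\varepsilon''(w-\varepsilon A).$$

We have $\max\{\varepsilon,1-\beta\}\le\mu\le2$, and $\mu=1$ for $w\ge\gamma\varepsilon$.

Consider $w\le\sqrt\varepsilon$, where $W=W_0$ for small $\varepsilon$. Since $1-\beta$ is nonnegative with bounded second derivatives, $|\nabla\beta|\le C\sqrt{1-\beta}$. The functions $\chi_\varepsilon$ and $\chi_\varepsilon'$ are bounded by $C$. The same is true of $\chi''_\varepsilon$, except on $[\sqrt\varepsilon/2,\sqrt\varepsilon]$, where $\varepsilon|\chi_\varepsilon''|\le C\sqrt\varepsilon$ and $\mu=1$. For small $\varepsilon$ we obtain

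$$|\mathrm D^2_{\xi'}W_\varepsilon-\mathrm{Id}|\le C\gamma,\qquad|\mathrm D_{\xi'}\partial_wW_\varepsilon|\le C\gamma\sqrt\mu,\qquad|\partial_w^2W_\varepsilon-\mu|\le C\gamma\mu,$$

with $C$ independent of $\gamma$. We now fix $\gamma$ so small that

$$\tfrac12\operatorname{diag}(\mathrm{Id},\mu)\le\mathrm D^2W_\varepsilon\le3\,\mathrm{Id}. \tag{4.6}$$

For $w\ge\sqrt\varepsilon$, (4.6) follows from **R1**.

### 4.3 An approximate minimizer and an equilibrated stress

Below, $a$ and $A$ are evaluated at $\Phi(x)$ unless another argument is shown. Terms containing the factor $a$ are extended by zero for $x\notin U$. Put

$$\theta=\frac{\psi(x)}{\sqrt\varepsilon},\qquad t=\frac y\varepsilon,\qquad t_0=\frac\gamma{2d},\qquad\ell(x,t)=\lambda^{-1}e^{-\lambda t}\rho(t/t_0),$$

and define

$$v(x,\theta,t)=\frac{(A-\tau t)_+^2}{2\tau}+a\,\ell\cos\theta,\qquad\tilde u=u+\varepsilon v,\qquad\tilde\sigma=\mathrm DW_\varepsilon(\nabla\tilde u).$$

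Where $a\ell\ne0$ we have $A-\tau t\ge\gamma/2$. If $J_0$ is large, then $|\ell_t|\le3/2$. Hence

$$v_t=-(A-\tau t)_++a\ell_t\cos\theta\in[-2\gamma,0],$$

and $v=0$ for $\tau t\ge A$. In particular $\tilde u=u_0$ on the curved boundary.

By **R3** there is $K\ge1$ such that $u_y\ge\sqrt\varepsilon$ outside the strip $S=\mathcal E^+\cap\{y<K\sqrt\varepsilon\}$. Outside $S$ we have $\tilde\sigma=\mathrm DW(\nabla u)$.

In $S$, (3.2) shows that $\nabla\tilde u=(\tilde\xi',\tilde w)$ satisfies

$$\tilde\xi'=\nabla'u+\sqrt\varepsilon\,v_\theta\nabla\psi+O(\varepsilon),\qquad\nabla'u=\Phi(x)+O(\varepsilon),\qquad\tilde w=u_y+v_t.$$

By the orthogonality in (4.1), the correction does not change the phase to leading order:

$$\varphi(\tilde\xi')/\sqrt\varepsilon=\theta+O(\sqrt\varepsilon).$$

The argument of $g_\varepsilon$ in (4.5) is

$$r=\tilde w-\varepsilon A(\tilde\xi')=v_t+\varepsilon(\tau t-A)+O(\varepsilon^{3/2}).$$

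Thus (4.3) gives

$$g_\varepsilon'(r)=-v_t+\varepsilon(A-\tau t)_++O(\varepsilon^{3/2}).$$

If $\tau t<A$, then $\beta=1$ near $\tilde\xi'$. If $\tau t\ge A$, then $g'_\varepsilon(r)$ and $g_\varepsilon(r)$ are $O(\varepsilon^{3/2})$. Finally, $\chi_\varepsilon(\tilde w)=v_t+O(\sqrt\varepsilon)$ by (4.4). Differentiating (4.5), we find in $S$

$$\begin{aligned}\tilde\sigma'&=\nabla'u-\sqrt\varepsilon\,a\sin\theta\,\big(\ell\,\nabla\psi+v_tk\big)+O(\varepsilon),\\ \tilde\sigma_d&=u_y+\varepsilon a\cos\theta\,\big(\ell_t+\rho(\tilde w/\sqrt\varepsilon)\big)+O(\varepsilon^{3/2}).\end{aligned} \tag{4.7}$$

We compare $\tilde\sigma$ with an exactly equilibrated field. Let

$$Z=\varepsilon^{3/2}\rho(y/\sqrt\varepsilon)\,a\sin\theta\,\Big[(1+\ell_t)\lambda^{-2}\nabla\psi+\big(v(x,\theta,t)-v(x,\theta,0)\big)k\Big],$$

$$\hat\sigma=\mathrm DW(\nabla u)+(-\partial_yZ,\ \operatorname{div}_xZ).$$

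Here $Z$ is differentiated as a function of $(x,y)$. It is Lipschitz continuous, and it vanishes on $\partial\mathcal E^+$ because $\ell_t(x,0)=-1$. Therefore

$$\int_{\mathcal E^+}\hat\sigma\cdot\nabla\phi=0\quad\text{for all }\phi\in W^{1,2}(\mathcal E^+)\text{ vanishing on the curved boundary.} \tag{4.8}$$

Using $k\cdot\nabla\psi=0$ once more, we compute

$$\begin{aligned}-\partial_yZ&=-\sqrt\varepsilon\,a\sin\theta\,\big(\lambda^{-2}\ell_{tt}\nabla\psi+v_tk\big)+O(\varepsilon),\\ \operatorname{div}_xZ&=\varepsilon a\cos\theta\,\big(\ell_t+\rho(y/\sqrt\varepsilon)\big)+O(\varepsilon^{3/2}).\end{aligned} \tag{4.9}$$

The residual $R=\hat\sigma-\tilde\sigma$ vanishes outside $S$. The function $\ell_{tt}-\lambda^2\ell$ is supported in $t_0/2\le t\le t_0$ and bounded by $Ce^{-\lambda t_0/2}$. Hence (4.1), (4.7) and (4.9) give

$$\int|R'|^2\le C\varepsilon^2e^{-Jt_0/4}+O(\varepsilon^{5/2}). \tag{4.10}$$

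For the last component, choose $b\in(0,\frac12)$, independent of $\varepsilon$, such that $u_y\le\sqrt\varepsilon/2$ on $S_1=S\cap\{y<b\sqrt\varepsilon\}$. On $S_1$ both values of $\rho$ in (4.7) and (4.9) equal $1$. With $S_2=S\setminus S_1$ we obtain

$$R_d=O(\varepsilon^{3/2})\ \text{ on } S_1,\qquad R_d=O(\varepsilon)\ \text{ on } S_2. \tag{4.11}$$

On $S_2$ we also have $\tilde w=u_y\ge cb\sqrt\varepsilon$, with $c$ from **R3**.

### 4.4 The error estimate

Let $\phi=u_\varepsilon-\tilde u$. By (4.8) and the Euler–Lagrange equation for $u_\varepsilon$,

$$\mathcal D:=\int(\sigma_\varepsilon-\tilde\sigma)\cdot\nabla\phi=\int R\cdot\nabla\phi.$$

By (4.6), the integrand on the left is at least $\frac12|\nabla'\phi|^2+\frac12\bar\mu\phi_y^2$. Here $\bar\mu\ge\varepsilon$ is the mean of $\mu$ along the segment from $\nabla\tilde u$ to $\nabla u_\varepsilon$.

Since $\mu=1$ for $w\ge\gamma\varepsilon$, we have on $S_2$

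$$\bar\mu\phi_y^2\ge\min\{\phi_y^2,\ (\tilde w-\gamma\varepsilon)|\phi_y|\}.$$

For small $\varepsilon$ we also have $|R_d|\le\frac14(\tilde w-\gamma\varepsilon)$ there. It follows that

$$|R_d\phi_y|\le\tfrac14\bar\mu\phi_y^2+R_d^2\ \text{ on } S_2,\qquad|R_d\phi_y|\le\tfrac14\bar\mu\phi_y^2+\varepsilon^{-1}R_d^2\ \text{ on } S_1.$$

Together with $|R'\cdot\nabla'\phi|\le\frac14|\nabla'\phi|^2+|R'|^2$, (4.10), (4.11) and $|S|=O(\sqrt\varepsilon)$, this yields

$$\mathcal D\le C\varepsilon^2e^{-Jt_0/4}+O(\varepsilon^{5/2}).$$

In particular $\|\nabla\phi\|^2_{L^2}\le2\mathcal D/\varepsilon\to0$. Since $\tilde u\to u$ in $W^{1,2}$, also $u_\varepsilon\to u$. From $0\le\mathrm D^2W_\varepsilon\le3\,\mathrm{Id}$ we further obtain

$$\|\sigma_\varepsilon-\tilde\sigma\|_{L^2}^2\le3\mathcal D\le C\varepsilon^2e^{-Jt_0/4}+O(\varepsilon^{5/2}). \tag{4.12}$$

### 4.5 The lower bound

We take $J_0\ge8/t_0$, so that $1/\lambda\le t_0/2$. For $x\in U$ and $0<t<1/\lambda$ define

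$$F(x,t)=\varepsilon^{-1/2}\,(\sigma_\varepsilon'-\nabla'u)(x,\varepsilon t)\cdot\frac{\nabla\psi}\lambda.$$

By (4.1), (4.7) and (4.12), $F=-a\sin\theta\,e^{-\lambda t}+F_1$, where

$$\int_U\int_0^{1/\lambda}F_1^2\,dt\,dx\le Ce^{-Jt_0/4}+o(1).$$

Poincaré's inequality on $(0,1/\lambda)$ gives, with $\bar F$ the mean in $t$,

$$\int_0^{1/\lambda}F_t^2\,dt\ge\lambda^2\int_0^{1/\lambda}(F-\bar F)^2\,dt\ge c_2\,\lambda a^2\sin^2\theta-\lambda^2\int_0^{1/\lambda}F_1^2\,dt.$$

The scaling of $F$ is such that

$$\int_U\int_0^{1/\lambda}F_t^2\,dt\,dx\le2\int_{\mathcal E_1^+}|\partial_y\sigma_\varepsilon|^2+O(\varepsilon).$$

Since $\nabla\psi\ne0$, the function $\sin^2\theta$ converges weakly to $\frac12$. Using (4.1) and (4.2), we arrive at

$$2\liminf_{\varepsilon\to0}\int_{\mathcal E_1^+}|\partial_y\sigma_\varepsilon|^2\ge\tfrac12c_1c_2\log J-CJ^4e^{-Jt_0/4}.$$

For large $J_0$ this proves Proposition 4.1. $\square$

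*Remark 1* The gain comes from $\int\lambda\,dx$. For $d=3$, a vector $k$ with $k\cdot Hk=0$ satisfies $|Hk|^2=|k|^2|\det H|$. Since $\int_\omega|\det H|=|\Phi(\omega)|$ is bounded, the construction does not apply in three dimensions.

## 5 Proof of Theorem 2.1

### 5.1 Localization

The densities $W_\varepsilon$ lose ellipticity as $\varepsilon\to0$. To cut off the minimizers we use the following special case of Savin's small perturbation theorem.

**Theorem 5.1** [14, Thm. 1.1] *Let $B$ be a ball and let $\delta>0$. There is $\delta'>0$ with the following property. Suppose that $v\in C(B)$, that $|v|\le\delta'$, and that $\Delta v=0$ holds in the viscosity sense for all test functions whose gradient at the touching point has length at most $\delta$. Then $v$ is of class $C^2$ with $|\nabla v|\le\delta$ on the concentric ball of half the radius.*

**Proposition 5.2** *For every $N\in\mathbb N$ there are $W\in C^\infty(\mathbb R^d)$, $u\in C^\infty(\{y\ge0\})$ and $f\in C_c^\infty(\mathcal E_5)$ such that:*

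1. *$0<\mathrm D^2W\le3\,\mathrm{Id}$, and $W=W_0$ outside $B_2$;*
2. *$u-u_0$ has compact support in $\mathcal E_5\cap\{y\ge0\}$, and $|\nabla u|<6$ in $\mathcal E_5^+$;*
3. *$\sigma=\mathrm DW(\nabla u)$ satisfies $-\operatorname{div}\sigma=f$ in $\{y>0\}$ and $\sigma_d=0$ on $\{y=0\}$;*
4. *$\|f\|_{C^N}\le1/N$ and $\int_{\mathcal E_1^+}|\partial_y\sigma|^2\ge N$.*

*Proof* Apply Propositions 3.5 and 4.1 with $J\to\infty$, choosing $\varepsilon$ small for each $J$. This gives densities $W_j$ as in item 1 and solutions $u_j$ which are smooth in $\mathcal E\cap\{y\ge0\}$. They satisfy the homogeneous Neumann condition on $\{y=0\}$, and

$$u_j\to u_0\ \text{ in } W^{1,2}(\mathcal E^+),\qquad\int_{\mathcal E_1^+}|\partial_y\mathrm DW_j(\nabla u_j)|^2\to\infty.$$

Extend $u_j$ and the continuous function $|\nabla u_j|$ evenly to $\mathcal E$. Near a point where $|\nabla u_j|>2$, the equation is Laplace's equation and the boundary condition is $\partial_yu_j=0$. The extension is therefore harmonic in the open set $\{|\nabla u_j|>2\}$. Consequently $(|\nabla u_j|-2)_+$ is subharmonic in $\mathcal E$. It follows that the $u_j$ are locally uniformly Lipschitz, and so $u_j\to u_0$ locally uniformly.

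Let $B\Subset\mathcal E\setminus\overline{\mathcal E_2}$ be a ball, and choose $\delta>0$ with $|\nabla u_0|>2+\delta$ on $B$. Suppose that a smooth $\phi$ touches $u_j-u_0$ from above or below at $z\in B$, with $|\nabla\phi(z)|\le\delta$. Then

$$|\nabla u_j|(z)\ge|\nabla(u_0+\phi)(z)|>2.$$

This also holds if $z$ lies on $\{y=0\}$. Indeed, there the normal derivative of $u_0+\phi$ lies between the two one-sided normal derivatives of $u_j$.

Hence $u_j-u_0$ is harmonic near $z$, and Theorem 5.1 applies for large $j$. It shows that $|\nabla u_j|>2$ on the smaller ball, so $u_j$ is harmonic there. We conclude that

$$u_j\to u_0\quad\text{in } C^\infty_{\rm loc}(\mathcal E\setminus\overline{\mathcal E_2}).$$

The maximum principle for $(|\nabla u_j|-2)_+$ now gives $|\nabla u_j|\le4+o(1)$ in $\mathcal E_4$.

Let $\vartheta\in C_c^\infty(\mathcal E_5)$ be even in $y$ and equal to $1$ near $\overline{\mathcal E_4}$. Put $W=W_j$ and $u=u_0+\vartheta(u_j-u_0)$. For large $j$ we have $3<|\nabla u|<6$ in the shell $\mathcal E_5\setminus\mathcal E_4$. Hence $\sigma=\nabla u$ there, and $\sigma_d=0$ on $\{y=0\}$.

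Let $f=-\Delta u$ in the shell and $f=0$ elsewhere. Then $f$ is smooth and tends to zero in every $C^N$ norm as $j\to\infty$. A large $j$ gives all assertions. $\square$

### 5.2 Superposition

Put

$$\xi_j=2^{-j}e_1,\qquad r_j=2^{-j}/20,\qquad z_j=M^{-1}\xi_j\in\{y=0\}.$$

The balls $\xi_j+r_jB_6$ are pairwise disjoint and accumulate only at $0$. The same holds for their preimages $z_j+r_j\mathcal E_6$ under $\nabla u_0$.

Choose $j_0$ so large that, for $j\ge j_0$, all these sets lie in $B_\delta\cap B_{R/2}$ and stay away from $\Gamma_D$. By Proposition 5.2 there are triples $(W_j,u_j,f_j)$, with stresses $\sigma_j$, such that

$$\|f_j\|_{C^j}\le2^{-j}r_j^{\,j},\qquad\int_{\mathcal E_1^+}|\partial_y\sigma_j|^2\ge r_j^{-d}.$$

With all sums taken over $j\ge j_0$, define

$$W(\xi)=W_0(\xi)+\sum r_j^2\,(W_j-W_0)\Big(\frac{\xi-\xi_j}{r_j}\Big),$$

$$u(z)=u_0(z)+\sum r_j^2\,(u_j-u_0)\Big(\frac{z-z_j}{r_j}\Big),\qquad f(z)=\sum f_j\Big(\frac{z-z_j}{r_j}\Big).$$

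In each sum the terms have disjoint supports. Hence $W$ has the properties in item 1 of Theorem 2.1, and $f\in C_c^\infty(B_\delta)$. The function $u$ is smooth in $\overline\Omega\setminus\{0\}$. It satisfies $|\nabla u(z)|\le C|z|$, so $u\in C^1(\overline\Omega)$.

For $z=z_j+r_j\zeta$ with $\zeta\in\mathcal E_5^+$ we have $\nabla u(z)=\xi_j+r_j\nabla u_j(\zeta)\in\xi_j+r_jB_6$. Only the $j$-th term of $W$ acts on this ball. Thus

$$\sigma(z)=\xi_j+r_j\sigma_j(\zeta). \tag{5.1}$$

At all other points of $\Omega$, the gradient $\nabla u=Mz$ lies outside the balls $\xi_j+r_jB_5$, and $\sigma=\nabla u_0$.

It follows that $-\operatorname{div}\sigma=f$ in $\Omega$, that $\sigma\cdot\mathfrak n=h$ on $\partial\Omega\setminus\{0\}$, and that $u=g$ on $\Gamma_D$. Since $\sigma$ is bounded, cutting off smooth test functions near the origin shows that the weak Euler–Lagrange equation holds. By convexity $u$ is a minimizer, and strict convexity gives uniqueness.

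Finally, (5.1) yields

$$\int_{z_j+r_j\mathcal E_1^+}|\partial_y\sigma|^2=r_j^d\int_{\mathcal E_1^+}|\partial_y\sigma_j|^2\ge1.$$

Every half ball $B_r^+$ contains infinitely many of these disjoint sets. This proves Theorem 2.1. $\square$

*Remark 2* The densities in Proposition 5.2 are smooth and uniformly convex. Thus, for $d\ge4$, the $W^{1,2}$ estimate of the stress at a flat Neumann boundary cannot be independent of the lower ellipticity constant. The interior estimate of [2] is independent of it.

## A Appendix: Proof of Lemma 3.2

Let $F=(F_1,F_2)\in C^{2,1/2}(\mathbb T\times\mathbb R)$ be supported in a fixed strip $|t|\le t_1$, with $F_1$ even and $F_2$ odd in $t$. Then $\Delta v+\operatorname{div}F=0$ has a unique solution $v=\mathcal GF\in X$.

Indeed, the mean of $v$ over $\theta$ is $\int_t^\infty\bar F_2$, where $\bar F_2$ is the mean of $F_2$. This vanishes for $|t|\ge t_1$ because $F_2$ is odd. The Fourier mode $m\ne0$ is obtained by convolution with $e^{-|m||t|}/(2|m|)$. Together with Schauder's estimates, this shows that $\mathcal G$ is a bounded operator into $X$.

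For $v$ in a small ball of $X$ and $H$ near $\mathcal K$, put

$$\mathcal F(v,H)=(\kappa Q_1,Q_2)(\theta+\kappa v_\theta,\ \tau t+v_t).$$

This field has the required parities. It vanishes for $|t|\ge3/\tau$, and it depends smoothly on $(v,H)$ as an element of $C^{2,1/2}$. Equation (3.3) reads $v=a\,\mathcal G\mathcal F(v,H)$.

The contraction principle and the implicit function theorem give a smooth family of solutions for small $|a|$. Uniformly on $\mathcal K$,

$$v=a\,\mathcal G\mathcal F(0,H)+O(a^2)\quad\text{in } X.$$

This proves the upper bounds. The function $s=v_{\theta\theta}(\cdot,0)$ has mean zero by periodicity.

For the lower bound we compute $\mathcal G\mathcal F(0,H)=Y(t)\cos\theta$, where

$$Y''-Y=\kappa\,\chi(\tau t)-\tau^{-1}\frac{d^2}{dt^2}\big[\chi(\tau t)\big].$$

Convolution with $-\frac12e^{-|t|}$ and two integrations by parts give

$$Y(0)=\Big(\frac1\tau-\kappa\Big)\int_0^\infty e^{-t}\chi(\tau t)\,dt.$$

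Since $\kappa<0<\tau$, this is bounded below by a positive constant on $\mathcal K$. Now $s=-aY(0)\cos\theta+O(a^2)$, and the lower bound follows for small $a_0$. $\square$

## References

1. Antonini, C.A., Cianchi, A., Ciraolo, G., Farina, A., Maz'ya, V.: Global second-order estimates in anisotropic elliptic problems. arXiv:2307.03052 (2023)
2. Carstensen, C., Müller, S.: Local stress regularity in scalar nonconvex variational problems. SIAM J. Math. Anal. **34**, 495–509 (2002)
3. Cianchi, A., Maz'ya, V.: Second-order two-sided estimates in nonlinear elliptic problems. Arch. Ration. Mech. Anal. **229**, 569–599 (2018)
4. Conti, S., Faraco, D., Maggi, F.: A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. Arch. Ration. Mech. Anal. **175**, 287–300 (2005)
5. Evans, L.C.: Partial Differential Equations. American Mathematical Society, Providence (1998)
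6. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
7. Guarnotta, U., Mosconi, S.: A general notion of uniform ellipticity and the regularity of the stress field for elliptic equations in divergence form. arXiv:2105.12546 (2021)
8. Knees, D.: Global stress regularity of convex and some nonconvex variational problems. Ann. Mat. Pura Appl., DOI 10.1007/s10231-006-0039-5
9. Ladyzhenskaya, O.A., Ural'tseva, N.N.: Linear and Quasilinear Elliptic Equations. Academic Press, New York (1968)
10. Mooney, C.: Minimizers of convex functionals with small degeneracy set. arXiv:1903.03103 (2019)
11. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
12. Ornstein, D.: A non-inequality for differential operators in the $L_1$ norm. Arch. Ration. Mech. Anal. **11**, 40–49 (1962)
13. Savaré, G.: Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal. **152**, 176–201 (1998)
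14. Savin, O.: Small perturbation solutions for elliptic equations. Comm. Partial Differential Equations **32**, 557–578 (2007)
15. Seregin, G.A.: Remarks on regularity up to the boundary for solutions to variational problems in plasticity theory. J. Math. Sci. **93**, 779–783 (1999)
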